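# Equality Constraints with Linearly Independent Subgradients: Failure of the Lipschitz Implicit Function Theorem and Feasible Curves of Arbitrarily Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $q$ Lipschitz equality constraints in $n>q$ variables such that every choice of one Clarke subgradient per constraint is linearly independent. Such constraints are infine, and for $q\le 2$ they are locally linear in bi-Lipschitz coordinates. We prove that for every $q\ge3$ the feasible set need not be a Lipschitz manifold and a Lipschitz right inverse need not exist. For $n=2^{q-1}$ the Hausdorff codimension of the feasible set can be as small as $(\frac12+o(1))q$. Our main result is that, for $n=q+1$ and large $q$, the feasible set can be a curve of arbitrarily large Hausdorff dimension, and right inverses have no Hölder exponent independent of $q$. Consequences for Hartley proper efficiency are given.

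**Key words:** Constraint qualification, Hausdorff dimension, Implicit function theorem, Infineness, Proper efficiency

## 1. Introduction

Infine maps were introduced in [18] to play for equality constraints the role that invex maps play for inequalities. Lee, Kim and Sach [14] obtained sufficient conditions for Hartley proper efficiency [11] under a near invex-infineness assumption, and necessary conditions under a constraint qualification (CQ). For equality constraints alone, (CQ) asks that every choice of one subgradient per constraint be linearly independent, and it implies infineness. A smooth map satisfying (CQ) is locally linear in suitable coordinates. The question behind these hypotheses is whether a Lipschitz map satisfying (CQ) is also a linear map in disguise.

For square systems this follows from Clarke's inverse function theorem [4]. Underdetermined systems have been studied under the weaker assumption that the generalized Jacobian consists of surjective matrices. Pourciau [17] proved an open mapping theorem. Izmailov [12] and Bartl and Fabian [2] showed that one cannot always reduce to the square case by restriction to a subspace. Arutyunov, Izmailov and Zhukovskiy [1] obtained a continuous right inverse. Lipschitz manifold structure was established in [6, 13] for piecewise smooth and complementarity constraints under stronger rank conditions. These results do not decide whether (CQ) gives a Lipschitz right inverse, or a Lipschitz manifold as feasible set.

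We show that, with more variables than constraints, both conclusions fail as soon as there are three constraints (Corollary 3.1). Two constraints are never enough for this (Proposition 2.1). With many variables, asymptotically half of the expected codimension can be lost (Corollary 3.2). The main result is Theorem 4.1: with a single degree of freedom and sufficiently many constraints, the feasible set can be homeomorphic to the real line and have arbitrarily large Hausdorff dimension. This happens even for a perturbation of a linear surjection that satisfies the hypothesis of Graves' theorem [10]. Right inverses can always be chosen Hölder (Proposition 2.2), but no exponent serves all $q$. Section 5 applies these results to the vector optimization problems of [14].

## 2. Reduction Theorems: Regular Maps with Prescribed Zeros

Vectors are columns, $\tau$ denotes the transpose, and $|\cdot|$ is the Euclidean norm. We write $\partial$ for the Clarke subdifferential and $\dim$ for Hausdorff dimension. We use two standard facts [8].

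- An $\alpha$-Hölder image of an interval has dimension at most $1/\alpha$.
- If a compact set is the disjoint union of $P$ translates of its multiple by $\lambda\in(0,1)$, then it has dimension $\log P/\log(1/\lambda)$, and so does each of its nonempty relatively open subsets.

Let $K_1,\dots,K_q\subset\mathbb R^n$ be nonempty compact convex sets with support functions $\sigma_i$. Let $K$ be the set of $q\times n$ matrices whose $i$th row belongs to $K_i$ for every $i$. By [4, Theorems 2.3.7 and 2.5.1], a locally Lipschitz function $\varphi$ satisfies $\partial\varphi(x)\subset K_i$ everywhere if and only if its gradient lies in $K_i$ almost everywhere, and if and only if

$$\varphi(x)-\varphi(x')\le\sigma_i(x-x'),\qquad x,x'\in\mathbb R^n. \tag{2.1}$$

**DEFINITION 2.1.** The family $K$ is *independent* if every $A\in K$ has rank $q$. A map $h=(h^1,\dots,h^q)^\tau$ is *$K$-regular* if $K$ is independent and $h^i$ satisfies (2.1) for each $i$. It is *regular* if it is $K$-regular for some $K$.

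Condition (CQ) of [14] for the system $h(x)=0$ says that the family $\partial h^1(x_0),\dots,\partial h^q(x_0)$ is independent. Thus a regular map is Lipschitz and satisfies (CQ) uniformly on $\mathbb R^n$. It is also infine on $\mathbb R^n$ at every $x_0$: for all $x$ and all $\xi_i\in\partial h^i(x_0)$, the system $\xi_i^\tau\eta=h^i(x)-h^i(x_0)$, $1\le i\le q$, has a solution $\eta$.

By compactness, independence survives a small enlargement of the sets $K_i$. By (2.1), a $K$-regular map satisfies $h(x)-h(x')=A(x-x')$ for some $A\in K$ depending on $x,x'$.

**LEMMA 2.1.** *The family $K$ is independent if and only if for each $\epsilon\in\{-1,1\}^q$ there is $w_\epsilon\in\mathbb R^n$ with $\epsilon_i\xi^\tau w_\epsilon>0$ for all $i$ and all $\xi\in K_i$.*

*Proof.* Independence means that $0\notin\operatorname{co}\bigcup_i\epsilon_iK_i$ for every $\epsilon$. Apply the separation theorem. □

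We first record two elementary positive results.

**PROPOSITION 2.1.** *Let $q\le2$ and let $h$ be locally Lipschitz and satisfy* (CQ) *at $x_0$. Then there is a linear map $L:\mathbb R^n\to\mathbb R^{n-q}$ such that $(h,L)$ is a bi-Lipschitz homeomorphism between neighbourhoods of $x_0$ and its image.*

*Proof.* Put $K_i=\partial h^i(x_0)$. If $q=2$, let $V$ be spanned by $w_{(1,1)}$ and $w_{(1,-1)}$. On these vectors every $A\in K$ has the sign pattern $\left(\begin{smallmatrix}+&+\\+&-\end{smallmatrix}\right)$, so $A$ is invertible on $V$. If $q=1$, let $V$ be spanned by $w_{(1)}$. Choose $L$ with kernel $V$. Every matrix in the generalized Jacobian of $(h,L)$ at $x_0$ is nonsingular, and [4, Theorem 7.1.1] applies. □

The next statement is a quantitative form, for regular maps, of the continuous selection theorem of [1].

**PROPOSITION 2.2.** *Let $h$ be regular. There are $\alpha>0$, $C>0$ and a map $G:\mathbb R^n\times\mathbb R^q\to\mathbb R^n$, $\alpha$-Hölder on bounded sets, such that*
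$$h(G(x,y))=y,\qquad |G(x,y)-x|\le C|y-h(x)|.$$

*Proof.* If $|y|=1$ and $\epsilon_iy_i\ge0$ for all $i$, then $y^\tau Aw_\epsilon>0$ for all $A\in K$. A smooth partition of unity on the sphere gives a positively homogeneous Lipschitz map $w$ with $y^\tau Aw(y)\ge c|y|^2$ for some $c>0$. After multiplying $w$ by a small positive number, we have $|y-Aw(y)|\le\rho|y|$ for all $A\in K$, with $0<\rho<1$.

Put $x_0=x$ and $x_{j+1}=x_j+w(y-h(x_j))$. The residuals $|y-h(x_j)|$ contract by the factor $\rho$. Hence $x_j$ converges to a point $G(x,y)$ with $|G(x,y)-x_j|\le C\rho^j|y-h(x)|$.

For some $\Lambda>1$ the map $(x,y)\mapsto x_j$ is $\Lambda^j$-Lipschitz. On a bounded set, therefore, $|G(z)-G(z')|\le\Lambda^j|z-z'|+C'\rho^j$ for every $j$. Optimizing in $j$ gives the Hölder estimate. □

We now reduce the construction of regular maps to the construction of sets.

**DEFINITION 2.2.** A vector $c$ is *$K$-null* if $Ac=0$ for some $A\in K$. Equivalently, $\sigma_i(c)\ge0$ and $\sigma_i(-c)\ge0$ for all $i$. A set $E$ is *$K$-admissible* if all differences of its points are $K$-null.

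**LEMMA 2.2.** *If $K$ is independent and $E\ne\emptyset$ is $K$-admissible, then the formulas $h^i(x)=\inf_{e\in E}\sigma_i(x-e)$ define a $K$-regular map vanishing on $E$.*

*Proof.* This is McShane's extension [16]. For fixed $e_0\in E$ we have
$$\sigma_i(x-e)\ge\sigma_i(e_0-e)-\sigma_i(e_0-x)\ge-\sigma_i(e_0-x),$$
so $h^i$ is finite. Subadditivity gives (2.1), and admissibility gives $h^i=0$ on $E$. □

**THEOREM 2.1.** *Let $n=q+1$, let $K$ be independent, let $F\neq\emptyset$ be compact, and let $v\neq0$. Suppose that $F+\mathbb Zv$ is $K$-admissible, and take $A\in K$ with $Av=0$. Then there is a $K$-regular map $h$ with the following properties.*

1. *The map $h-A$ is bounded.*
2. *The set $Q=h^{-1}(0)$ contains $F+\mathbb Zv$ and is homeomorphic to $\mathbb R$.*
3. *There is $R>0$ such that every continuous path in $Q$ whose endpoints are at distance at least $R$ covers a set $F+jv$, $j\in\mathbb Z$.*

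*Proof.* Let $a_i^\tau$ be the rows of $A$ and let $M=\max_F\|Ax\|_\infty$. Take the functions of Lemma 2.2 for $E=F+\mathbb Zv$, and replace $h^i$ by
$$\max\{a_i^\tau x-M,\ \min\{h^i(x),\,a_i^\tau x+M\}\}.$$
The new map is $K$-regular, is $v$-periodic, vanishes on $E$, and satisfies assertion 1. As $\ker A=\mathbb Rv$, the set $Q$ lies within a bounded distance of this line.

Let $c\neq0$ be $K$-null. The matrices $B\in K$ with $Bc=0$ form a convex set, on which $\det\binom{B}{c^\tau}$ does not vanish. Denote its sign by $o(c)$. The function $o$ is odd and invariant under positive scaling. It is continuous because $K$ is compact. Since $Q$ is $K$-admissible, $o(x-z)$ is defined for distinct $x,z\in Q$.

By Proposition 2.2, $Q$ is a retract of $\mathbb R^n$, so it is connected and locally connected. The function $o$ shows that $Q\times Q$ minus the diagonal is disconnected. By Eilenberg's theorem [7], a connected, locally connected, separable metric space with this property is homeomorphic to an interval. Every $z\in Q$ is a cut point, since $o(\cdot-z)$ takes opposite values at $z\pm v$. The interval is therefore open.

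Finally, let $x,x'\in Q$ be far apart, and choose $jv$ nearest to their midpoint. Uniformly in $z\in F+jv$, one of the directions of $x-z$ and $x'-z$ is close to that of $v$, and the other is close to that of $-v$. So $o(x-z)\ne o(x'-z)$, and every path in $Q$ from $x$ to $x'$ passes through $z$. □

A *right inverse* of $H$ on a set $U$ is a map $s$ with $H(s(y))=y$ for $y\in U$.

**THEOREM 2.2.** *Under the assumptions of Theorem* 2.1, *let $q\ge2$ and $\dim F>1$. There is a regular map $H:\mathbb R^{q+1}\to\mathbb R^q$ with $H(0)=0$ that has no $\alpha$-Hölder right inverse on any neighbourhood of $0$, for any $\alpha\in(1/\dim F,1]$.*

*Proof.* (i) *Three model maps.* The cone
$$\mathcal W=\{w:\xi^\tau w>0\ \text{ for all }\xi\in\textstyle\bigcup_i K_i\}$$
is open, and nonempty by Lemma 2.1. Choose $w_1,w_2\in\mathcal W$ with $Aw_1,Aw_2$ linearly independent, and so large that $w_3=v-w_1-w_2\in-\mathcal W$. Then $Aw_1,Aw_2,Aw_3$ are the sides of a nondegenerate triangle.

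For $k=1,2,3$, let $K_i^k$ be the section of the cone generated by $K_i$ with the hyperplane $\xi^\tau w_k=a_i^\tau w_k$. It is compact and convex, and it contains $a_i$. The family $K^k$ is independent and has the same null vectors as $K$. Theorem 2.1 gives a $K^k$-regular map $g_k=A+b_k$ with $|b_k|\le M$. Take $M$, and the constant $R$ of assertion 3, common to the three maps. By the choice of the hyperplane, $b_k$ is invariant under translations along $w_k$.

The sets $\operatorname{co}\bigcup_kK_i^k$ consist of positive multiples of elements of $K_i$, so they form an independent family. Choose $\eta>0$ such that their closed $\eta$-neighbourhoods $K_i'$ still do, and choose $N\ge M\|A\|/\eta$.

(ii) *Construction of $H$.* Take disjoint open balls $U_j\subset\mathbb R^q\setminus\{0\}$ shrinking to $0$. Choose $\delta_j\in(0,\frac12)$ and $x_{j1}\in\mathbb R^n$, and put $x_{j,k+1}=x_{jk}+\delta_jw_k$, in such a way that the triangle with vertices $Ax_{j1},Ax_{j2},Ax_{j3}$ lies in $U_j$. For $\beta_j>0$ consider the shortened sides
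$$S_{jk}=\{A(x_{jk}+tw_k):L\beta_j\le t\le\delta_j-L\beta_j\}.$$
Fix $L$, independent of $j$, so large that the three shortened sides are at mutual distance greater than $2(M+N)\beta_j$. Then take $\beta_j\le\delta_j^{\,j}$ so small that $2L\beta_j<\delta_j$ and the closed $(2M+N)\beta_j$-neighbourhood of the triangle lies in $U_j$.

Let $\chi_{jk}:\mathbb R^q\to[0,1]$ be $1/(N\beta_j)$-Lipschitz, equal to $1$ within distance $M\beta_j$ of $S_{jk}$, and equal to $0$ beyond distance $(M+N)\beta_j$. Define
$$H(x)=Ax+\sum_{j,k}\chi_{jk}(Ax)\,\beta_j\,b_k\Big(\frac{x-x_{jk}}{\beta_j}\Big).$$
The terms have disjoint supports. For each partial sum, the gradient of the $i$th component is almost everywhere a convex combination of $a_i$ and an element of some $K_i^k$, plus an error of norm at most $M\|A\|/N\le\eta$. The series converges uniformly and (2.1) passes to the limit. Thus $H$ is $K'$-regular, and $H(0)=0$.

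(iii) *Right inverses.* Suppose that $s$ is an $\alpha$-Hölder right inverse near $0$, with $1/\dim F<\alpha\le1$. For large $j$ put
$$\gamma_k(t)=s\big(A(x_{jk}+tw_k)\big)-(x_{jk}+tw_k),\qquad0\le t\le\delta_j .$$
A term of the series with index $j'$ can be nonzero at $x$ only if $H(x)\in U_{j'}$. Hence $H(x)=y\in S_{jk}$ implies $|Ax-y|\le M\beta_j$, and so $\chi_{jk}(Ax)=1$. Using the invariance of $b_k$, we obtain
$$g_k(\gamma_k(t)/\beta_j)=0,\qquad L\beta_j\le t\le\delta_j-L\beta_j .$$
An $\alpha$-Hölder path cannot cover a translate of $F$. By assertion 3 of Theorem 2.1, the displacement of $\gamma_k$ over this interval is less than $R\beta_j$. Over the two remaining intervals it is $O(\beta_j^\alpha)$.

On the other hand, $\gamma_1(\delta_j)=\gamma_2(0)$, $\gamma_2(\delta_j)=\gamma_3(0)$ and $\gamma_3(\delta_j)=\gamma_1(0)-\delta_jv$. Therefore $\delta_j|v|=O(\beta_j^\alpha)=O(\delta_j^{\,j\alpha})$, which is false for large $j$. □

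## 3. Loss of Codimension and the Case of Three Constraints

In this section the coordinates of $\mathbb R^n$, $n=2^{q-1}$, are indexed by the multiplicative group $\Sigma=\{\epsilon\in\{-1,1\}^q:\epsilon_1=1\}$. For $0<\eta<1$ put
$$K_i=\{\xi:\eta\le\epsilon_i\xi_\epsilon\le1\ \text{ for all }\epsilon\in\Sigma\}. \tag{3.1}$$
This family is independent by Lemma 2.1, with signed coordinate vectors as the $w_\epsilon$. The underlying sign pattern is a classical L-matrix [3].

Call $c$ *$\theta$-balanced* if, for every $i$,
$$\max_\epsilon\epsilon_ic_\epsilon\ge\theta\|c\|_\infty,\qquad\min_\epsilon\epsilon_ic_\epsilon\le-\theta\|c\|_\infty .$$
Such a vector is $K$-null when $\eta\le\theta/n$. To see this, give weight $1$ to an extreme term and weight $\eta$ to the others.

**THEOREM 3.1.** *Let $2\le r<q$, $n=2^{q-1}$ and $m=\sum_{j=0}^{r-1}\binom{q-1}{j}$. For every $d<n-rn/m$ there is a regular map $h:\mathbb R^n\to\mathbb R^q$ with $\dim h^{-1}(0)>d$.*

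*Proof.* Choose $a_1,\dots,a_q\in\mathbb R^r$, any $r$ of which are linearly independent. By the Schläfli–Cover formula [5], exactly $2m$ sign vectors in $\{-1,1\}^q$ have the form $(\operatorname{sgn}a_i^\tau b)_i$ with $b\in\mathbb R^r$. Let $I\subset\Sigma$ consist of the $m$ such vectors with first entry $1$. Note that $m\ge q>r$.

For $\omega\in\Sigma$ and $\epsilon\in\omega I$ choose $b_\epsilon^\omega$ with $\epsilon_i\omega_ia_i^\tau b^\omega_\epsilon>0$ for all $i$. Let $V_\omega$ be the space of vectors $c$ supported in $\omega I$ with $\sum_\epsilon c_\epsilon b^\omega_\epsilon=0$. Its dimension is at least $m-r$. For $c\in V_\omega$,
$$\sum_\epsilon(\epsilon_ic_\epsilon)(\epsilon_i\omega_ia_i^\tau b_\epsilon^\omega)=0 .$$
If $c\ne0$, the numbers $\epsilon_ic_\epsilon$ therefore take both signs. By compactness there is $\theta\in(0,1]$ such that all vectors of all the spaces $V_\omega$ are $\theta$-balanced.

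Let $0<\delta<1$. By comparison of volumes, the $\|\cdot\|_\infty$-unit ball of $V_\omega$ contains a $\delta$-separated set $G_\omega$ of $P=\lceil\delta^{-(m-r)}\rceil$ points. Put $\mu=\theta\delta/8$. Let $\omega(0),\omega(1),\dots$ run through $\Sigma$ with period $n$, and put
$$\nu_j(\epsilon)=\#\{k<j:\epsilon\in\omega(k)I\},\qquad D_j=\operatorname{diag}\big(\mu^{\nu_j(\epsilon)}\big).$$
Each $\epsilon$ belongs to exactly $m$ of the sets $\omega I$, so $D_{j+n}=\mu^mD_j$. Define
$$F=\Big\{\sum_{j\ge0}D_jg_j:\ g_j\in G_{\omega(j)}\Big\}.$$

Let $c$ be the difference of two such sums whose terms first differ at index $j$, and let $k=\lfloor j/n\rfloor$. Then $km\le\nu_j(\epsilon)\le(k+1)m$ and $\|c\|_\infty\le4\mu^{km}$. For $\epsilon\in\omega(j)I$, the terms after the $j$th change $c_\epsilon$ by at most
$$4\mu\cdot\mu^{\nu_j(\epsilon)}=\tfrac12\theta\delta\,\mu^{\nu_j(\epsilon)}.$$
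Since $g_j-g_j'$ is $\theta$-balanced and has norm at least $\delta$, for each $i$ the numbers $\epsilon_ic_\epsilon$ take values of both signs with modulus at least $\frac12\theta\delta\mu^{(k+1)m}$. Hence $c$ is nonzero and $\mu^{m+1}$-balanced.

It follows that $F$ is admissible for (3.1) with small $\eta$. It also follows that $F$ is the disjoint union of $P^n$ translates of $\mu^mF$. So
$$\dim F=\frac{n\log P}{m\log(1/\mu)}\longrightarrow\frac{n(m-r)}{m}\qquad(\delta\to0).$$
It remains to apply Lemma 2.2. □

**COROLLARY 3.1.** *Let $n>q\ge3$ and $1<d<4/3$. There are regular maps $h,H:\mathbb R^n\to\mathbb R^q$ with the following properties.*

1. *The set $h^{-1}(0)$ is homeomorphic to $\mathbb R^{n-q}$ and has dimension greater than $n-q-1+d$. In particular, it is not a Lipschitz manifold.*
2. *The map $H$ has no $(1/d)$-Hölder right inverse on any neighbourhood of $H(0)=0$.*

*Proof.* For $q=3$ and $r=2$ we have $n=4$ and $m=3$, so the preceding proof gives a set $F$ with $\dim F>d$. Put $v_\epsilon=t\epsilon_2\epsilon_3$. For large $t$, all vectors $jv+x-x'$ with $j\in\mathbb Z\setminus\{0\}$ and $x,x'\in F$ are $\frac12$-balanced. Thus $F+\mathbb Zv$ is admissible for small $\eta$, and Theorems 2.1 and 2.2 apply.

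For other $n$ and $q$, use the maps $(x,z,z')\mapsto(h(x),z)$ and $(x,z,z')\mapsto(H(x),z)$, where $z\in\mathbb R^{q-3}$ and $z'\in\mathbb R^{n-q-1}$. □

Together with Proposition 2.1 and Clarke's theorem, this shows that (CQ) guarantees bi-Lipschitz linearizing coordinates exactly when $q\le2$ or $n=q$.

**COROLLARY 3.2.** *There are regular maps $h:\mathbb R^{n}\to\mathbb R^q$, $n=2^{q-1}$, with $n-\dim h^{-1}(0)\le(\frac12+o(1))q$ as $q\to\infty$.*

*Proof.* Take $r=\lceil q/2+q^{2/3}\rceil$ in Theorem 3.1. By Chebyshev's inequality, $m/n\to1$. □

**REMARK 3.1.** For $q=3$, up to changes of sign, $F$ is a self-similar version of the known digit construction of $N^{4/3}$ quadruples in $\{1,\dots,N\}^4$ in which any later quadruple exceeds any earlier one in three places; see Gowers and Long [9]. The idea of sharing digits among coordinates is taken from that construction. We do not know whether the constants $4/3$ and $1/2$ are best possible.

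The possible loss of codimension is limited by the conditioning of $K$.

**PROPOSITION 3.1.** *Let $h$ be $K$-regular. Suppose that the vectors of Lemma* 2.1 *satisfy $1\le\epsilon_i\xi^\tau w_\epsilon\le\kappa$ for all $\epsilon$, $i$ and $\xi\in K_i$. Then*
$$\dim h^{-1}(0)\le n-\frac{q}{\log_2(1+\kappa)}.$$

*Proof.* Let $0<\lambda<1/(1+\kappa)$, and consider the $2^{qJ}$ sums $z=\sum_{j<J}\lambda^jw_{\epsilon(j)}$. If the sign vectors of $z$ and $z'$ first differ at step $j$, in their $i$th entry, then
$$|\xi^\tau(z-z')|\ge2\lambda^j\Big(1-\frac{\kappa\lambda}{1-\lambda}\Big),\qquad\xi\in K_i .$$
Every difference of two zeros of $h$ is annihilated by some $\xi\in K_i$. So the sets $h^{-1}(0)+z$ are at mutual distance at least $c\lambda^J$, with $c>0$ independent of $J$. The $(c\lambda^J/3)$-neighbourhood of a bounded part of $h^{-1}(0)$ therefore has volume $O(2^{-qJ})$. This gives $\dim h^{-1}(0)\le n-q/\log_2(1/\lambda)$. Let $\lambda\to1/(1+\kappa)$. □

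## 4. Feasible Curves of Arbitrarily Large Dimension

For large $q$, the construction of Section 3 uses exponentially many more variables than constraints. To work with one extra variable we need a different source of independent families. It is provided by balls of $\ell_1$ that meet pairwise.

**LEMMA 4.1.** *Let finitely many $u_c\in\mathbb R^q$ and $r_c>0$ satisfy*
$$\|u_c-u_{c'}\|_1\le r_c+r_{c'}\quad\text{for all }c,c'. \tag{4.1}$$
*Define a norm on $\mathbb R^q\times\mathbb R$ by*
$$\|(y,z)\|=\max\Big\{\|y\|_\infty,\ \max_c\frac{|u_c^\tau y+z|}{r_c}\Big\}.$$
*Then for every $y$ there is $z$ with $\|(y,z)\|=\|y\|_\infty$. For $0<\rho<1$ the sets $K_i=\{e_i+\rho\zeta:\|\zeta\|_*\le1\}$ form an independent family, where $\|\cdot\|_*$ is the dual norm. A vector $(y,z)$ is $K$-null if and only if $\|y\|_\infty\le\rho\|(y,z)\|$.*

*Proof.* By (4.1), the intervals with centres $-u_c^\tau y$ and radii $r_c\|y\|_\infty$ meet pairwise. So they have a common point $z$, which proves the first assertion. For $y=\epsilon$ we get a vector $w_\epsilon=(\epsilon,z)$ of norm $1$, and $\epsilon_i\xi^\tau w_\epsilon\ge1-\rho$ on $K_i$. Lemma 2.1 gives independence. The last assertion follows from $\sigma_i(y,z)=y_i+\rho\|(y,z)\|$. □

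We shall obtain the vectors $u_c$ from a finite metric space. Fix an integer $J\ge2$. Let $X$ be the set of words of $J^2$ bits, ordered lexicographically. Write each word as $p=(p_J,\dots,p_1)$, where each block $p_k=(p_{k1},\dots,p_{kJ})$ has $J$ bits. Put
$$a_k(p)=\sum_{j=1}^J2\cdot3^{-j}p_{kj}\in[0,1).$$
For $p\ne p'$ let $k(p,p')$ be the largest $k$ with $p_k\neq p'_k$, and define
$$d(p,p')=k+|a_k(p)-a_k(p')|,\qquad k=k(p,p').$$

This is a metric of diameter less than $J+1$. Indeed, for three distinct points either the three values of $k$ agree, and the triangle inequality follows from that on the line, or two of the distances are equal and the third is smaller.

A *chord* is a pair $c=(s,t)$ with $s<t$. We write $d(c)=d(s,t)$ and $k(c)=k(s,t)$. A 1-Lipschitz function $\varphi$ on $X$ *norms* $c$ if $\varphi(t)-\varphi(s)=d(c)$.

For $1\le k\le J$ and $0\le j<J$, a *cell of type $(k,j)$* is a set $Z$ obtained by prescribing the blocks $p_J,\dots,p_{k+1}$ and the first $j$ bits of $p_k$. It is an interval of $X$. Let $\hat Z$ be the cell of type $(k,0)$ containing it. The following facts are immediate from the definitions.

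- **(a)** The function $a_k$ is nondecreasing on $\hat Z$, and $d(p,p')\le k+a_k(p')-a_k(p)$ for $p\le p'$ in $\hat Z$.
- **(b)** The oscillation of $a_k$ on $Z$ is less than $3^{-j}$. If $p\in Z$ and $p'\in\hat Z\setminus Z$, then $k(p,p')=k$ and $|a_k(p)-a_k(p')|>3^{-j}$.
- **(c)** If $p'\notin\hat Z$, then $d(p,p')$ is the same for all $p\in\hat Z$ and exceeds $k+1$.

**LEMMA 4.2.** *There is a family $\Psi$ of at most $J^32^{9J}$ functions on $X$, each 1-Lipschitz, with the following properties. Every chord is normed by a member of $\Psi$. If some cell contains both endpoints of $c$ and neither endpoint of $c'$, then one member of $\Psi$ norms both $c$ and $c'$.*

*Proof.* Let $c=(s,t)$ and $c'=(s',t')$, and let the cell $Z$ have type $(k,j)$. We first prove that
$$d(s,t)+d(s',t')\le d(s,t')+d(s',t). \tag{4.2}$$

*Case 1: $s',t'\in\hat Z$.* By (a), the left side is at most $2k+a_k(t)-a_k(s)+a_k(t')-a_k(s')$. The right side equals $2k+|a_k(t')-a_k(s)|+|a_k(t)-a_k(s')|$.

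*Case 2: exactly one of $s',t'$ lies in $\hat Z$.* If it is $t'$, then $d(s',t')=d(s',t)$ by (c), and $d(s,t')>k+3^{-j}>d(s,t)$ by (a) and (b). The other possibility is symmetric.

*Case 3: $s',t'\notin\hat Z$.* Both distances on the right exceed $k+1$, and $d(s,t)<k+1$. If $k(s',t)\ne k(s,t')$, then $d(s',t')$ equals the larger of these two distances, and (4.2) follows. Otherwise let $k'\ge k+1$ be the common value. As $a_{k'}(s)=a_{k'}(t)$,
$$d(s',t')\le k'+|a_{k'}(s')-a_{k'}(t')|\le d(s',t)+d(s,t')-k',$$
and (4.2) follows again.

Inequality (4.2) also holds when $c=c'$. Whenever it holds, put $\beta=d(s,t)-d(s',t)$ and
$$\varphi_{s,t,s'}(p)=\min\{d(s,p),\ \beta+d(s',p)\}.$$
This function is 1-Lipschitz. Its values at $t$ and $t'$ are $d(s,t)$ and $\beta+d(s',t')$. Its values at $s$ and $s'$ are at most $0$ and $\beta$. So it norms both chords.

It remains to reduce the number of functions. For $S\subset\{1,\dots,J\}$, let $P_S:X\to X$ replace the blocks with indices outside $S$ by zeros. This map is 1-Lipschitz, and it preserves $d(p,p')$ when $k(p,p')\in S$. Among four points, $k(\cdot,\cdot)$ takes at most three values. So for some $S$ with $1\le\#S\le3$, the map $P_S$ preserves all distances among $s,t,s',t'$.

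We may therefore take for $\Psi$ all functions $\varphi_{s,t,s'}\circ P_S$ with $1\le\#S\le3$ and $s,t,s'\in P_S(X)$. There are at most $J^32^{9J}$ of them. □

**LEMMA 4.3.** *There are an integer $q\ge2$, an isometric embedding $\iota:X\to(\mathbb R^q,\|\cdot\|_\infty)$, a number $W\ge1$ with $\log W=O(J\log J)$, and vectors $u_c\in\mathbb R^q$ and numbers $r_c>0$ indexed by the chords, such that* (4.1) *holds, $\|u_c\|_1\le W$, $r_c\le W$, and*
$$u_c^\tau(\iota(t)-\iota(s))-r_c\,d(c)\ge1\quad\text{for every }c=(s,t). \tag{4.3}$$

*Proof.* (i) *The embedding.* On a cell $Z$ of type $(k,j)$ the function $a_k$ is 1-Lipschitz. Consider its two extreme 1-Lipschitz extensions
$$T_Z^+(p)=\min_{p'\in Z}\{a_k(p')+d(p',p)\},\qquad T_Z^-(p)=\max_{p'\in Z}\{a_k(p')-d(p',p)\}.$$
The coordinates of $\iota$ are all the functions $T_Z^\pm$ and all the members of $\Psi$. Denote the corresponding unit vectors by $e_Z^\pm$ and $e_\varphi$. All coordinates are 1-Lipschitz and every chord is normed, so $\iota$ is an isometry.

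(ii) *The contribution of one cell.* For $c=(s,t)$ put
$$u_c^Z=\mathbf 1_{\{s\in Z\}}e_Z^++\mathbf 1_{\{t\in Z\}}e_Z^- .$$
Let $r_c^Z=1$ if exactly one endpoint of $c$ lies in $Z$, and $r_c^Z=0$ otherwise. Inspection of the four possible positions of each chord gives
$$\|u_c^Z-u_{c'}^Z\|_1\le r_c^Z+r_{c'}^Z,$$
with one exception. If $Z$ contains both endpoints of one chord and neither endpoint of the other, the left side exceeds the right side by $2$. Call such a cell *exceptional* for $c,c'$.

Put $\Phi_Z(c)=(u_c^Z)^\tau(\iota(t)-\iota(s))-r_c^Zd(c)$. It has the following values.

- If neither endpoint lies in $Z$, then $\Phi_Z(c)=0$.
- If both do, then $\Phi_Z(c)=2(a_k(t)-a_k(s))\ge0$.
- If exactly one does and the other lies in $\hat Z$, then $\Phi_Z(c)=0$.
- If exactly one does and the other lies outside $\hat Z$, then $k(c)>k$ and $\Phi_Z(c)\ge-3^{-j}$.

To check the last two assertions, suppose that $s\in Z$ and $t\notin Z$. If $t\in\hat Z$, then $t$ lies to the right of $Z$, so $a_k(p')+d(p',t)=k+a_k(t)$ for all $p'\in Z$. Thus $T_Z^+$ norms $c$. If $t\notin\hat Z$, then (c) gives $T_Z^+(t)=\min_Za_k+d(c)$, and (b) gives the bound. When $t\in Z$ and $s\notin Z$, the same computation applies to $T_Z^-$.

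(iii) *Summation.* Put $\Gamma=6J+1$ and $\Omega=2J^2(3\Gamma)^J$. Give a cell of type $(k,j)$ the weight $\omega_Z=3^{j+1}\Gamma^k\le(3\Gamma)^J$. Let $\Psi_c$ be the set of members of $\Psi$ that norm $c$. Define
$$u_c=\sum_Z\omega_Zu_c^Z+\Omega\sum_{\varphi\in\Psi_c}e_\varphi,\qquad r_c=\sum_Z\omega_Zr_c^Z+\Omega\,\#\Psi_c .$$
Each point lies in exactly $J^2$ cells. Hence $r_c>0$, and both $\|u_c\|_1$ and $r_c$ are at most $W=\Omega(1+J^32^{9J})$. Clearly $\log W=O(J\log J)$.

For two chords we have
$$\|u_c-u_{c'}\|_1\le r_c+r_{c'}+2\sum_{Z\text{ exceptional}}\omega_Z-2\Omega\,\#(\Psi_c\cap\Psi_{c'}).$$
There are at most $2J^2$ exceptional cells, so their total weight is at most $\Omega$. If there is at least one, then $\Psi_c\cap\Psi_{c'}\ne\emptyset$ by Lemma 4.2. This proves (4.1).

The members of $\Psi_c$ contribute zero to the left side of (4.3), which therefore equals $\sum_Z\omega_Z\Phi_Z(c)$. Let $k=k(c)$. The smallest cell containing both endpoints has some type $(k,j)$, and $a_k(t)-a_k(s)>3^{-j-1}$. This cell contributes at least $2\Gamma^k$.

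Negative contributions come only from cells of type $(k',j')$ with $k'<k$ that contain an endpoint of $c$. For each $k'$ there are at most $2J$ of these, and each contributes at least $-3\Gamma^{k'}$. Consequently
$$\sum_Z\omega_Z\Phi_Z(c)\ge2\Gamma^k-6J\sum_{k'=1}^{k-1}\Gamma^{k'}\ge\Gamma^k\ge1 .\qquad\square$$

The space $X$ has $2^{J^2}$ points, while the constants of Lemma 4.3 are only $2^{O(J\log J)}$. This gap yields the main result.

**THEOREM 4.1.** *For every $d_0>1$ there are an integer $q$ and regular maps $h,H:\mathbb R^{q+1}\to\mathbb R^q$ with the following properties.*

1. *The set $h^{-1}(0)$ is homeomorphic to $\mathbb R$ and has Hausdorff dimension greater than $d_0$.*
2. *The map $H$ has no $(1/d_0)$-Hölder right inverse on any neighbourhood of $H(0)=0$.*
3. *For a suitable norm on $\mathbb R^{q+1}$ we have $h=\Pi+b$, where $\Pi$ is linear and maps the closed unit ball onto $[-1,1]^q$, and $b$ is a Lipschitz map into $(\mathbb R^q,\|\cdot\|_\infty)$ with constant less than $1$.*

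*Proof.* Take the data of Lemma 4.3 and the norm of Lemma 4.1. Put $\lambda=1/(8W(J+1))$ and
$$F=\Big\{\Big(\sum_{j\ge0}\lambda^j\iota(p^{(j)}),\,0\Big):\ p^{(j)}\in X\Big\}\subset\mathbb R^q\times\mathbb R .$$
If two sequences first differ at index $j$, the difference of the corresponding points is $\pm\lambda^j(y,0)$, where
$$y=\iota(t)-\iota(s)+y',\qquad\|y'\|_\infty\le\frac{(J+1)\lambda}{1-\lambda}\le\frac1{4W},$$
for some chord $c=(s,t)$. By (4.3),
$$u_c^\tau y-r_c\|y\|_\infty\ge1-2W\|y'\|_\infty\ge\tfrac12 .$$
Thus $y\neq0$ and $\|(y,0)\|\ge\|y\|_\infty+1/(2W)$. Since $\|y\|_\infty\le J+2$, we obtain
$$\|y\|_\infty\le\rho\|(y,0)\|,\qquad\rho=\frac{J+2}{J+2+1/(2W)}<1 .$$

By Lemma 4.1, $F$ is admissible for the independent family $K$ defined by this $\rho$. If $v=(0,z)$ with $z$ large, then $F+\mathbb Zv$ is also admissible. Indeed, differences of points in distinct translates have bounded first component and large norm.

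The set $F$ is the disjoint union of $2^{J^2}$ translates of $\lambda F$. Hence
$$\dim F=\frac{J^2\log2}{\log(8W(J+1))}\ge c_0\,\frac{J}{\log J}$$
with an absolute constant $c_0>0$. Choose $J$ so that $\dim F>d_0$. Theorems 2.1 and 2.2 give assertions 1 and 2.

Finally, put $\Pi(y,z)=y$. It maps the closed unit ball onto the cube by Lemma 4.1. Inequality (2.1) says that each component of $h-\Pi$ is $\rho$-Lipschitz, which proves assertion 3. □

**REMARK 4.1.** By (4.3), every vector in the $\ell_1$-ball with centre $u_c$ and radius $r_c$ is positive on $\iota(t)-\iota(s)$. If all these balls had a common point, the proof above would show that $F$ lies in a Lipschitz curve. The construction thus exploits the classical fact that pairwise intersecting balls of $\ell_1$ need not have a common point; see [15] for such intersection properties.

## 5. Consequences for Hartley Proper Efficiency in Nonsmooth Vector Optimization Problems

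The first result shows that the hypotheses of both optimality theorems of [14] give no prescribed Hölder regularity to the choice of a solution along the efficient frontier.

**THEOREM 5.1.** *Let $0<\alpha\le1$. There is a vector optimization problem with a linear objective $f$, the nonnegative orthant as ordering cone, and $q$ Lipschitz equality constraints $g=0$, with the following properties.*

1. *Condition* (CQ) *holds, and $\binom fg$ is infine on the whole space, at every point.*
2. *Every feasible point is Hartley properly efficient, with trade-off ratios bounded by $q$ in the sense of* [14, (2.17)–(2.18)].
3. *The efficient frontier is a hyperplane, and the set of solutions with a given value depends on that value in a Lipschitz way for the Hausdorff distance.*
4. *This solution map has no $\alpha$-Hölder selection on any neighbourhood of $0$ in the frontier.*

*If $\alpha>3/4$, one can take $q=3$.*

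*Proof.* By Theorem 4.1, or by Corollary 3.1 if $\alpha>3/4$, there is a regular map $H$ with no $\alpha$-Hölder right inverse near $0$. In the variables $(x,y)\in\mathbb R^{q+1}\times\mathbb R^q$, consider the problem
$$\text{minimize }\ f(x,y)=\Big(y_1,\dots,y_q,-\sum_iy_i\Big)^\tau\quad\text{subject to }\ g(x,y)=H(x)-y=0 .$$
Condition (CQ) is clear. Given two points $(x,y)$, $(x_0,y_0)$ and subgradients $\xi_i\in\partial H^i(x_0)$, choose $\eta$ with $\xi_i^\tau\eta=H^i(x)-H^i(x_0)$ for all $i$. The vector $(\eta,y-y_0)$ satisfies the equalities defining infineness for $f$ and $g$ simultaneously.

The components of $f$ sum to zero, so every feasible point is Hartley properly efficient by [14, Corollary 2.3]. If one component decreases by $t$, another increases by at least $t/q$. This proves assertion 2.

The solutions with value $(y,-\sum_i y_i)$ form the set $H^{-1}(y)\times\{y\}$. Proposition 2.2 gives assertion 3. A selection of these sets is a right inverse of $H$, which gives assertion 4. □

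The second result concerns the multiplier rule [14, Theorem 3.1]. On some feasible curves it holds at certain points whatever the objective is, and no other description of the curve by three equations satisfying (CQ) removes this defect.

**THEOREM 5.2.** *There are a set $Q\subset\mathbb R^4$, homeomorphic to $\mathbb R$ and equal to the zero set of a regular map into $\mathbb R^3$, and a compact set $F\subset Q$ with $\dim F>1$, with the following property. Let $x_0\in F$. Let $h:\mathbb R^4\to\mathbb R^3$ be any locally Lipschitz map that satisfies* (CQ) *at $x_0$ and whose zero set agrees with $Q$ near $x_0$. Then for all locally Lipschitz functions $f^1,\dots,f^m$ there are $r^1,r^2,r^3\in\mathbb R$ with*
$$0\in\sum_{j=1}^m\partial f^j(x_0)+\sum_{i=1}^3r^i\partial h^i(x_0).$$

*Proof.* Take $Q$ and $F$ from the proof of Corollary 3.1. Every neighbourhood of $x_0$ meets $F$ in a set of dimension greater than $1$. Put $\varphi=\sum_jf^j$, so that $\partial\varphi(x_0)\subset\sum_j\partial f^j(x_0)$.

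If the conclusion fails, then by (CQ) the family $\partial\varphi(x_0),\partial h^1(x_0),\partial h^2(x_0),\partial h^3(x_0)$ is independent. By [4, Theorem 7.1.1], the map $(\varphi,h)$ has a Lipschitz local inverse. Near $x_0$ the set $Q$ is then a Lipschitz image of an interval and has dimension at most $1$, a contradiction. □
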